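# How Partial Can a Signature Be? The Least Noise Information Needed to Distil Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise distillation replaces the Brownian path driving a diffusion model by a short summary, chosen before the teacher is known. We determine how short this summary can be for exact-score teachers with bounded data in $\mathbb R^d$. For each half-integer strong order there is a minimal summary, which every sufficient summary determines and which obeys Chen's identity. At order $3/2$ it is the partial signature of Sig-DEG. In dimension one, order $(n+1)/2$ takes exactly $p(n)$ smooth features, where $p$ is the partition function, whereas the log-signature grows exponentially. We then allow arbitrary encodings of the whole path. The number of bits needed to reproduce every teacher to accuracy $\varepsilon$ is
$$\exp\Theta\big((\log 1/\varepsilon)^{d/(2d+1)}\big).$$
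The lower bound rests on an integrality property of iterated Brownian integrals.

## 1 Introduction

A stochastic diffusion sampler turns a Brownian path into a sample. Pathwise distillation trains a student to return the same sample from a summary of that path. In Sig-DEG (Ge et al., 2025), each step is summarised by its *partial signature*, whose $2d$ random entries are the Brownian increment and its time integral. This summary does not depend on the teacher and supports strong order $3/2$. It can also be merged across adjacent steps, as progressive distillation requires.

Further signature terms give higher orders, but their number grows exponentially, even after the shuffle relations are removed. We ask how much of this information a diffusion teacher uses: **what is the smallest summary of the noise that serves every teacher?**

The answer is much smaller than the signature. Near any point, an exact score is determined by the cumulants of one posterior distribution. The teacher's step is therefore a power series in these cumulants, and only its coefficients depend on the noise. Our main work is to determine how many of these coefficients are independent, first exactly and then at finite precision.

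**Contributions.**

1. We construct the minimal partial signature of each order. A summary that fails to determine it loses at least half an order, whatever the student (Theorem 3).
2. We count its coordinates. In dimension one the count is a partition number, and in every fixed dimension it is subexponential (Theorem 4).
3. We determine the number of bits of noise needed for accuracy $\varepsilon$, up to a constant in the exponent. The lower bound assumes nothing about the encoder or the students (Theorem 5).

## 2 Related Work

### 2.1 Diffusion Distillation

Itô maps (Pan et al., 2026) and strong stochastic flow maps (McCallum et al., 2026) also condition students on linear features of the noise. The latter give Chen relations for Legendre coefficients. Lower bounds for prescribed features go back to Clark and Cameron (1980), and Foster (2024) treats the approximation of further Brownian signature terms. We instead optimise over the features themselves, including nonlinear ones.

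### 2.2 Concise Representations of Paths

Gaines (1994) removes the shuffle redundancy among iterated integrals. The closest work to our bit count is that of Ferrucci, Perrée and Lyons (2026). They study concise representations of a path over a partition from which linear equations can be solved to a given accuracy, including Brownian drivers. We prove a lower bound for linear equations against *all* encodings, and show that diffusion teachers are strictly cheaper (Proposition 6).

Our algebra builds on two older ideas. Minimal dimensions in realisation theory are Lie ranks (Fliess, 1983). Generic vector fields on the line generate a Lie algebra of intermediate growth, which can be studied through partitions and symmetric polynomials (Kirillov, Kontsevich and Molev, 1990). The algebra here is different, because scores satisfy a Burgers equation, and that equation gives our exact formula. Our probabilistic argument uses the inequality of Carbery and Wright (2001) and a multivariate form of the rotation argument of Kane (2011).

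## 3 Preliminaries

### 3.1 Diffusion Model

Fix $d\ge1$ and $R>0$. Let $\mathcal M$ be the set of probability measures on the ball of radius $R$ in $\mathbb R^d$. For $\mu\in\mathcal M$, put
$$u(t,y)=\int e^{x\cdot y-t|x|^2/2}\,\mu(dx),\qquad m=\nabla\log u .$$
The *teacher* is
$$dY_t=m(t,Y_t)\,dt+dW_t,\qquad Y_0=0,\quad t\in[0,1].\tag{1}$$
This is the exact-score reverse SDE for data $\mu$, rescaled so that time is the signal-to-noise ratio (Montanari, 2023). Any finite terminal ratio reduces to $1$ by changing $R$. All summaries below are taken of this $W$.

Let $\mu_{t,y}\in\mathcal M$ be proportional to $e^{x\cdot y-t|x|^2/2}\mu(dx)$. Its mean is $m(t,y)$, and its higher cumulants are $\kappa_\alpha=\partial_y^\alpha\log u$, $|\alpha|\ge2$. Thus all derivatives of $m$ are bounded, and $\Gamma=\nabla m$ satisfies $\|\Gamma\|\le R^2$.

Let $\Omega=C_0([0,1];\mathbb R^d)$, with the uniform norm. Write $\mathcal Y(\mu,w)$ for the solution of (1) at time $1$, driven by $w\in\Omega$. Write $\tau\nu$ for the image of a measure $\nu$ under $x\mapsto\tau x$, and $\nu_{t,y}$ for the centred version of $\mu_{t,y}$. Translation and scaling show that a step from $Y_t=y$ is
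$$Y_{t+h}=y+h\,m(t,y)+\sqrt h\,\mathcal Y(\sqrt h\,\nu_{t,y},w),\qquad w_s=\frac{W_{t+hs}-W_t}{\sqrt h}.\tag{2}$$

### 3.2 High-Order Expansion of a Step

Let $\mathcal I_q$ consist of the **integer** linear combinations of the functionals
$$w_1^{\alpha_0}\int_{0<t_1<\dots<t_k<1}w_{t_1}^{\alpha_1}\cdots w_{t_k}^{\alpha_k}\,dt,\qquad 2k+\sum_i|\alpha_i|=q.\tag{3}$$
These are continuous polynomials on $\Omega$. Splitting a product of simplices into simplices gives $\mathcal I_q\mathcal I_{q'}\subset\mathcal I_{q+q'}$.

For centred $\nu$, put $a_\alpha=\int x^\alpha d\nu/\alpha!$. Let $\lambda$ range over finite multisets of multi-indices of size at least $2$. Write $|\lambda|=\sum_{\alpha\in\lambda}|\alpha|$ and $a^\lambda=\prod_{\alpha\in\lambda}a_\alpha$.

**Lemma 1.** *There are functionals $F_\lambda\in(\mathcal I_{|\lambda|+1})^d$ with the following property. Let $\nu$ be centred and supported in the ball of radius $\rho\ge1$, and put $M=10\rho(1+\|w\|)$. Then for $|\tau|<1/M$,*
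$$\mathcal Y(\tau\nu,w)=\sum_{j\ge0}\tau^jF_j(\nu,w),\qquad F_j=\sum_{|\lambda|=j}a^\lambda F_\lambda(w),\qquad |F_j|\le M^{j+1}.$$
*Moreover, for $h\le1$,*
$$\Big\|\mathcal Y(\sqrt h\,\nu,W)-\sum_{j\le n}h^{j/2}F_j(\nu,W)\Big\|_{L^2}\le C_{n,\rho,d}\,h^{(n+1)/2}.\tag{4}$$

The proof is in Appendix A.

## 4 Minimal Summaries for Diffusion Distillation

### 4.1 The Minimal Partial Signature

Let $A=\mathbb R[\kappa_\alpha:|\alpha|\ge2]$, and let $A_j$ be its part of weight $j$, where $\kappa_\alpha$ has weight $|\alpha|$. The centred moments $a_\alpha$ generate the same graded ring. Identify $P\in A^d$ with the family of vector fields $P(\kappa(t,y))\cdot\nabla_y$, indexed by $\mu\in\mathcal M$. This identification is injective by Lemma 7 below and scaling.

The vector fields of (1) are the constant fields $e_1,\dots,e_d$ and $\mathcal T=\partial_t+m\cdot\nabla$. We have $\partial_i\kappa_\alpha=\kappa_{\alpha+e_i}$. Differentiating $\partial_t\log u=-\frac12\Delta\log u-\frac12|m|^2$ gives $\mathcal Tm=-\frac12\Delta m$ and
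$$\mathcal T\kappa_\alpha=-\frac12\sum_i\Big(\kappa_{\alpha+2e_i}+\sum_{\substack{\beta\le\alpha\\ \beta\ne0,\alpha}}\binom\alpha\beta\kappa_{\beta+e_i}\kappa_{\alpha-\beta+e_i}\Big).\tag{5}$$
Hence $A^d$ is preserved by the brackets
$$[e_i,P]=\partial_iP,\qquad \mathcal LP:=[\mathcal T,P]=\mathcal TP-\Gamma P .$$

Let $\mathfrak h$ be the smallest subspace of $A^d$ that contains the $e_i$ and is stable under the $\partial_i$ and $\mathcal L$. Put
$$\mathfrak h_j=\mathfrak h\cap A_j^d,\qquad D_d(n)=\sum_{j=0}^n\dim\mathfrak h_j.$$
The Lie algebra generated by $\mathcal T$ and the $e_i$ is $\mathbb R\mathcal T\oplus\mathfrak h$. It is graded, with $\mathcal T$ in degree $2$ and $\mathfrak h_j$ in degree $j+1$.

**Definition 2 (Minimal partial signature).** Fix $n\ge1$. In the Stratonovich log-signature of the time-augmented path $W$ over $[s,t]$, substitute $\mathcal T,e_1,\dots,e_d$ for the letters and discard $\mathfrak h_j$ for $j>n$. Write the result as $(t-s)\mathcal T+\Lambda^n_{s,t}$, and put $\Lambda^n=\Lambda^n_{0,1}$.

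Thus $\Lambda^n$ has $D_d(n)$ coordinates. The substitution is a Lie homomorphism, so Chen's identity holds in the nilpotent quotient:
$$e^{(t-s)\mathcal T+\Lambda^n_{s,t}}=e^{(r-s)\mathcal T+\Lambda^n_{s,r}}\;e^{(t-r)\mathcal T+\Lambda^n_{r,t}},\qquad s\le r\le t.$$
Adjacent steps therefore merge by an exact polynomial formula.

A *summary* is a measurable map $\Phi:\Omega\to\mathbb R^k$. It *determines* $\Lambda^n$ if $\Lambda^n$ is almost surely a measurable function of $\Phi(W)$. It is *smooth* if, for each finite-dimensional space $E$ of piecewise linear paths, it is $C^1$ on $w+E$ for almost every $w$. Counting features needs some such condition, since one real number can encode an entire path.

Divide $[0,1]$ into $N$ steps of length $h=1/N$, with $t_i=ih$. Let $w^1,\dots,w^N$ be the rescaled noises in (2). The best error of any student using $\Phi$ is
$$e_N(\Phi,\mu)=\big\|Y_1-\mathbb E[Y_1\mid\Phi(w^1),\dots,\Phi(w^N)]\big\|_{L^2}.$$

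**Theorem 3 (Minimality).** *Let $n\ge1$.*

1. *$\Lambda^n$ is a smooth summary. Let $Z$ be the rollout of the one-step maps that minimise the local mean-squared loss given the state and $\Lambda^n$. Then, uniformly in $\mu\in\mathcal M$,*
$$\max_i\|Y_{t_i}-Z_i\|_{L^2}\le CN^{-(n+1)/2}.$$
2. *If a summary $\Phi$ does not determine $\Lambda^n$, there are $\mu\in\mathcal M$ and $c>0$ such that $e_N(\Phi,\mu)\ge cN^{-n/2}$ for all large $N$.*
3. *No smooth summary with fewer than $D_d(n)$ coordinates determines $\Lambda^n$.*

The competing summaries need not be mergeable, so Chen's identity costs no extra features.

**Theorem 4 (Number of features).** *$D_1(n)=p(n)$, the number of partitions of $n$. For each fixed $d$,*
$$\log D_d(n)\sim c_d\,n^{d/(d+1)},\qquad c_d=(d+1)\big(\zeta(d+1)/d^d\big)^{1/(d+1)}.$$

Appendices B and C contain the proofs.

### 4.2 Arbitrary Encodings

We now drop the grid and the smoothness condition. Let $B(\varepsilon)$ be the least $B$ for which some measurable $\Phi:\Omega\to\{0,1\}^B$ satisfies
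$$\sup_{\mu\in\mathcal M}\big\|\mathcal Y(\mu,W)-\mathbb E[\mathcal Y(\mu,W)\mid\Phi(W)]\big\|_{L^2}\le\varepsilon .$$
The encoder is shared, and each teacher has its own unrestricted student.

**Theorem 5 (Number of bits).** *There are $c,C>0$, depending only on $d$ and $R$, such that for all small $\varepsilon$,*
$$c\,(\log1/\varepsilon)^{d/(2d+1)}\le\log B(\varepsilon)\le C\,(\log1/\varepsilon)^{d/(2d+1)}.$$

The power is $1/3$ on the line and is always below $1/2$. A code that serves all linear equations cannot achieve this.

**Proposition 6.** *Suppose one $B$-bit code gives $L^2$ accuracy $\varepsilon$ at time $1$ for every linear equation $dZ=A_0Z\,dt+A_1Z\circ dW^{(1)}$, in every dimension, with $|Z_0|,\|A_0\|,\|A_1\|\le1$. Here $W^{(1)}$ is the first coordinate of $W$. Then $\log B\ge c\sqrt{\log1/\varepsilon}$ for small $\varepsilon$.*

Both results are proved in Appendix D.

## 5 Examples

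**Low orders.** We have $\mathfrak h_0=\mathbb R^d$ and $\mathfrak h_1=0$. The spaces $\mathfrak h_2$ and $\mathfrak h_3$ have bases $\{\partial^\alpha m\}$ with $|\alpha|=1$ and $|\alpha|=2$, respectively. Since $F_0=w_1$ and $F_2=\Gamma\int_0^1w_t\,dt$, Lemma 8 identifies $\Lambda^2$ with the partial signature. Its $2d$ features are therefore minimal for order $3/2$. On uniform grids it needs on the order of $\varepsilon^{-2/3}$ steps in the worst case. Order $2$ takes exactly $d(d+5)/2$ features, and no smaller smooth summary improves on order $3/2$ for all teachers.

**Dimension one.** Table 1 compares Theorem 4 with the log-signature, truncated at the same degree and counted by Witt's formula.

| Strong order | 1 | 3/2 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Log-signature | 1 | 2 | 3 | 7 | 16 | 35 | 78 | 401 | 2169 |
| Minimum | 1 | 2 | 3 | 7 | 15 | 30 | 56 | 176 | 490 |

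*Table 1: Random features per step for $d=1$. The first redundancy appears at order 4.*

## 6 Conclusion

The partial signature belongs to a canonical sequence of minimal, mergeable summaries. Their size grows subexponentially with the order. Balancing order against step size gives a code that is optimal, up to a constant in the exponent, among all encodings of the noise.

**Limitations & Future Work.** The dimension and the terminal signal-to-noise ratio are fixed. The upper bounds use exact scores, while the lower bounds hold for any larger class of teachers. We measure information, and do not address the cost of simulating the non-Gaussian features needed beyond order $3/2$. The sharp constant in Theorem 5 and a closed form for $D_d(n)$ when $d\ge2$ remain open.

## Appendix A: Preliminaries

**Proof of Lemma 1.** Take complex $\tau,y$ with $|\tau|\le1/M$ and $|y|\le1+\|w\|$. For $t\le1$ and $|x|\le\rho$, the exponent $\tau x\cdot y-t\tau^2|x|^2/2$ has modulus at most $0.105$. Thus for $\tau\nu$ we have $|u-1|\le0.12$, and $m$ is holomorphic with $|m|,\|\nabla m\|\le1/2$.

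Picard iteration therefore converges, uniformly in $\tau$, within distance $1$ of $w$. Its limit is holomorphic in $\tau$ and bounded by $M$. Cauchy's estimate gives the series and the bound on $F_j$.

Next,
$$u=1+\sum_{|\alpha|\ge2}\tau^{|\alpha|}a_\alpha H_\alpha(t,y),$$
where the heat polynomials $H_\alpha$ have integer coefficients and weight $|\alpha|$, counting $t$ twice. The coefficient of $\tau^{|\lambda|}a^\lambda$ in $m=\nabla u/u$ is thus an integer polynomial of weight $|\lambda|-1$. Equating coefficients in $Y_t=w_t+\int_0^tm(s,Y_s)ds$ builds $F_\lambda$ by integer combinations, products and time integrals. Its components therefore lie in $\mathcal I_{|\lambda|+1}$.

Finally, the remainder in (4) is at most $(n+2)M(2\sqrt hM)^{n+1}$ pointwise. If $\sqrt hM\le1/2$, sum the tail of the series. Otherwise bound each term separately, using $|\mathcal Y|\le\|w\|+\rho\le M$. Since $M$ has all moments, (4) follows. ∎

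We use Markov's polynomial inequality: $\sup\|P'\|\le(k^2/\eta)\sup\|P\|$ on $[-\eta,\eta]$ when $\deg P\le k$. By duality, it holds for coefficients in any normed space.

**Lemma 7 (Extracting coefficients).** *Let $n\ge2$ and $P(\nu)=\sum_{|\lambda|\le n}a^\lambda c_\lambda$, with $c_\lambda$ in a normed space. Then*
$$\max_\lambda\|c_\lambda\|\le n^{Cn}\sup_\nu\|P(\nu)\|,$$
*where $\nu$ ranges over centred laws on $[-1,1]^d$ and $C$ depends only on $d$.*

*Proof.* Let $\chi_\alpha$ be the tensor Chebyshev polynomials. They are orthogonal under the product arcsine law, with $|\chi_\alpha|\le1$ and $\|\chi_\alpha\|_2^2\ge2^{-d}$. Put $K=(n+1)^d$ and $\eta=2^{-d}/K$. For arbitrary $|b_\alpha|\le\eta$, the density
$$1+\sum_{2\le|\alpha|\le n}b_\alpha\chi_\alpha/\|\chi_\alpha\|_2^2$$
defines a centred law with $\int\chi_\alpha d\nu=b_\alpha$.

The change from $a$ to $b$ is affine and triangular, so $P$ is a polynomial of weight at most $n$ in $b$. It has at most $(K+1)^n$ coefficients. By Markov's inequality, each has norm at most $(n^2/\eta)^n\sup\|P\|$. As an affine function of $a$, each $b_\alpha$ has absolute coefficient sum at most $(3n)^{|\alpha|}$. Substituting back costs a further factor of at most $(3n)^n$. ∎

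## Appendix B: Minimality

Write $\Lambda_j$ for the component of $\Lambda^n$ in $\mathfrak h_j$, and regard $F_j(\cdot,w)$ as an element of $A_j^d$.

**Lemma 8.** *There are polynomial maps $Q_j$ such that, almost surely and also for every piecewise linear path,*
$$F_j=\Lambda_j+Q_j(\Lambda_0,\dots,\Lambda_{j-1}),\qquad j\le n.$$
*In particular, $\Lambda^n$ and $(F_\lambda)_{|\lambda|\le n}$ are polynomial functions of each other.*

*Proof.* Take centred data, and set $V_0=\mathcal T$ and $V_i=e_i$. Let $S^{i_1\dots i_k}$ be the signature coordinates of the rescaled time-augmented path. For coefficients with bounded derivatives, the Stratonovich–Taylor expansion (Kloeden and Platen, 1992, Chapter 5) gives the coefficient of $h^{(j+1)/2}$ in $Y_h$ as
$$\sum S^{i_1\dots i_k}\,(V_{i_1}\cdots V_{i_k}y)(0,0).$$
The sum is over words of degree $j+1$, with the letter $0$ counted twice. The same formula holds for piecewise linear paths.

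By (2), this coefficient is $F_j$. It is also the degree-$(j+1)$ part of $\exp(\mathcal T+\Lambda^n)$ applied to $y$. The linear term contributes $\Lambda_j$, because $\mathcal Ty=m$ vanishes at $(0,0)$. Longer products involve only $\mathcal T$ and $\Lambda_l$ with $l<j$. They send $y$ into $A_j^d$, by (5) and $\mathcal Tm=-\frac12\Delta m$. ∎

**Lemma 9.** *Put $D=D_d(n)$. Some $D$ scalar components $f=(f_1,\dots,f_D)$ of $(F_\lambda)_{|\lambda|\le n}$ have derivative of rank $D$ at a piecewise linear path, along piecewise linear directions.*

*Proof.* By Lemma 8, it suffices to show that $\Lambda^n$ has full rank somewhere. We give the classical accessibility argument (Sussmann and Jurdjevic, 1972).

Let $g_t=\exp(t\mathcal T+\Lambda^n_{0,t})$, so that $\dot g=g(\mathcal T+\dot w)$. Varying $w$ in direction $v$ gives
$$(\delta g_1)g_1^{-1}=\sum_i\int_0^1\dot v^i_t\,\mathrm{Ad}(g_t)e_i\,dt.$$
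We therefore need a path along which the vectors $\mathrm{Ad}(g_t)e_i$ span $\mathfrak h_{\le n}=\bigoplus_{j\le n}\mathfrak h_j$.

Suppose the path has been built on $[0,s]$, with $s<1$, and a nonzero functional $\phi$ on $\mathfrak h_{\le n}$ annihilates the span so far. Continue the path by short linear pieces with slopes $v_l$ and durations $s_l$. Put $Z_l=\mathrm{ad}(\mathcal T+v_l)$. If no such continuation enlarged the span, then
$$\phi\big(\mathrm{Ad}(g_s)\,e^{s_1Z_1}\cdots e^{s_kZ_k}e_i\big)=0$$
identically. Differentiating shows that $\phi\circ\mathrm{Ad}(g_s)$ annihilates every $Z_1\cdots Z_ke_i$. These vectors span $\mathfrak h_{\le n}$, on which $\mathrm{Ad}(g_s)$ is invertible. This is a contradiction, so finitely many continuations give the required path. ∎

**Proof of Theorem 3.** *Part 1.* Smoothness follows from Lemma 8. Let $S_i(y,w^i)$ be the exact step (2). The local loss is minimised by
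$$G_i(y)=\mathbb E[S_i(y,w^i)\mid\Lambda^n(w^i)],$$
and $Z_i=G_i(Z_{i-1})$. Both $S_i$ and $G_i$ are $e^{R^2h}$-Lipschitz in $y$. By (4) and Lemma 8, $\|S_i(y,w^i)-G_i(y)\|_{L^2}^2\le Ch^{n+2}$, uniformly in $y$ and $\mu$.

The residual $Y_{t_i}-G_i(Y_{t_{i-1}})$ is orthogonal to all functions of the past and $\Lambda^n(w^i)$. Hence
$$\|Y_{t_i}-Z_i\|_{L^2}^2\le Ch^{n+2}+e^{2R^2h}\|Y_{t_{i-1}}-Z_{i-1}\|_{L^2}^2 .$$
Iterating proves the bound.

*Part 2.* By Lemma 8, there is a least $j\le n$ for which $\Phi$ fails to determine some $F_\lambda$ with $|\lambda|=j$. Put
$$v(\nu)=\big\|F_j(\nu,W)-\mathbb E[F_j(\nu,W)\mid\Phi]\big\|_{L^2}^2 .$$
Lemma 7 and homogeneity give a centred $\mu$, supported within radius $\min(R,1/2)$, with $v(\mu)>0$. By (2) and (4), the expected conditional variance of a step from $(t,y)$, given its summary, is
$$h^{j+1}\big(v(\nu_{t,y})+O(\sqrt h)\big),$$
uniformly in $(t,y)$.

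Let $\mathcal G_i$ be generated by all $N$ summaries and by $w^1,\dots,w^i$. By independence, $\mathbb E[Y_1\mid\mathcal G_i]=\psi_i(Y_{t_i})$, where $\psi_i$ is the flow from $t_i$ to $1$, averaged given the later summaries. The map $\psi_i-\mathrm{id}$ has Lipschitz constant at most $e^{1/4}-1<1/2$. Thus $\psi_i$ retains at least half of every distance, and at least a quarter of every variance. Summing the orthogonal martingale increments gives
$$e_N(\Phi,\mu)^2\ge\frac{h^j}4\Big(\int_0^1\mathbb E\,v(\nu_{t,Y_t})\,dt-o(1)\Big).$$
The integrand is continuous, nonnegative, and positive at $t=0$. Since $j\le n$, the claim follows.

*Part 3.* Suppose a smooth $\Phi$ with $k<D$ coordinates determines $\Lambda^n$. Then $f=\psi(\Phi)$ almost surely for some $\psi$, with $f$ as in Lemma 9. Choose a $D$-dimensional space $E$ of piecewise linear paths along which the Jacobian of $f$ is nonzero somewhere. It is then nonzero on an open subset of $\Omega$, which has positive Wiener measure.

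Write $W=W^\perp+\xi$, where $\xi$ is a nondegenerate Gaussian vector in $E$, independent of $W^\perp$. By Fubini's theorem, we can fix $W^\perp$ and an open set of $\xi$ on which $f$ is injective, $\Phi$ is $C^1$, and $f=\psi(\Phi)$ almost everywhere. Shrink this set so that $\Phi$ has constant rank $r\le k<D$.

In suitable $C^1$ coordinates, $\Phi$ depends only on the first $r$ variables. Fubini's theorem then gives two distinct points with equal $\Phi$ at which $f=\psi(\Phi)$. This contradicts injectivity. ∎

## Appendix C: Counting the Features

**Proof of Theorem 4.** *Dimension one.* Here $A=\mathbb R[\kappa_2,\kappa_3,\dots]$. We show that the graded subspace $S=\partial A+\mathcal LA$ contains every element of positive weight.

Since $[\partial,\mathcal T]=\kappa_2\partial$, for each $P\in A$ we have
$$\partial\mathcal LP-\mathcal L\partial P=\kappa_2\partial P-\kappa_3P=\partial(\kappa_2P)-2\kappa_3P .$$
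Thus $\kappa_3A\subset S$. The identity $\kappa_{j+1}P=\partial(\kappa_jP)-\kappa_j\partial P$ then shows inductively that $S$ contains the ideal $I=(\kappa_3,\kappa_4,\dots)$.

By (5), $\mathcal T\kappa_2=-\frac12\kappa_4-\kappa_2^2$. Therefore
$$\mathcal L\kappa_2^k\equiv-(k+1)\kappa_2^{k+1}\pmod I,\qquad k\ge0,$$
so $S$ also contains the positive powers of $\kappa_2$.

It follows that $A_j=\partial A_{j-1}+\mathcal LA_{j-2}$ for $j\ge1$, and induction gives $\mathfrak h=A$. The monomials of $A_j$ correspond to partitions of $j$ with no part equal to $1$. There are $p(j)-p(j-1)$ of these, and the sum over $j\le n$ is $p(n)$.

*Upper bound in dimension $d$.* Let $P_K(n)$ count multisets of multi-indices, each of size at least $K\ge1$, with total size at most $n$. Their generating function by total size satisfies
$$\log\prod_{j\ge K}(1-e^{-sj})^{-\binom{j+d-1}{d-1}}\sim\zeta(d+1)s^{-d}\qquad(s\downarrow0).$$
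The Tauberian theorem of Hardy and Ramanujan (1917) states that, for $b_j\ge0$, the relation $\log\sum b_je^{-sj}\sim bs^{-d}$ implies $\log\sum_{j\le n}b_j\sim\min_{s>0}(ns+bs^{-d})$. Hence, for each fixed $K$,
$$\log P_K(n)\sim c_d\,n^{d/(d+1)}.\tag{6}$$
The upper bound follows from $D_d(n)\le d\,P_2(n)$.

*Lower bound.* Let $\mathfrak k\subset\mathfrak h$ be the Lie algebra generated by $U_\alpha=\partial^\alpha m$, $|\alpha|\ge1$. The element
$$X_r=(\mathrm{ad}\,U_{e_1})^{r-1}U_{2e_1}$$
has weight $3r$, and each of its monomials has $r$ factors. It is nonzero. Indeed, substituting $\kappa_\alpha=\partial^\alpha(y_1^3/6)$ sends $U_{e_1}$ to $y_1\partial_1$ and $U_{2e_1}$ to $\partial_1$, hence $X_r$ to $\pm\partial_1$.

For $\beta\ne0$, define a derivation of $A$ by $\delta_\beta\kappa_\alpha=\kappa_{\alpha+\beta}$. It commutes with each $\partial_i$, so it is a derivation of the bracket on $A^d$. It sends $U_\alpha$ to $U_{\alpha+\beta}$, and therefore preserves $\mathfrak k$.

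Encode polynomials whose monomials have $r$ factors by the injective linear map
$$\kappa_{\alpha_1}\cdots\kappa_{\alpha_r}\longmapsto\sum_{\pi\in S_r}\xi_{\pi(1)}^{\alpha_1}\cdots\xi_{\pi(r)}^{\alpha_r},\qquad \xi_1,\dots,\xi_r\in\mathbb R^d.$$
Then $\delta_\beta$ becomes multiplication by the power sum $\sum_i\xi_i^\beta$. Products of at most $r$ power sums are linearly independent: in a product of $l$ of them, the terms involving $l$ distinct vectors identify the factors. Multiplying by a nonzero component of the image of $X_r$ preserves this independence.

The elements $\delta_{\beta_1}\cdots\delta_{\beta_l}X_r\in\mathfrak h$, indexed by multisets with $l\le r$, are therefore independent. Taking $r=\lceil n/K\rceil$ gives $D_d(n)\ge P_K(n-3r)$. Apply (6), and then let $K\to\infty$. ∎

## Appendix D: Counting the Bits

To use Lemma 9 at finite precision, we need a quantitative lower bound on a Jacobian. Integrality provides it, because a positive rational number is at least the reciprocal of its denominator.

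**Lemma 10 (Small balls).** *Let $f=(f_1,\dots,f_D)$, with $f_i\in\mathcal I_{q_i}$ and $1\le q_i\le q$, have derivative of rank $D$ at some path. Put $Q=2qD$. There is an event $G$ of probability at least $0.9$ such that*
$$\mathbb P\big(G\cap\{f(W)\in U\}\big)\le Q^{CQ}\,\mathrm{Leb}(U)$$
*for every Borel set $U\subset\mathbb R^D$. The constant $C$ is absolute.*

*Proof.* Write $f_i'(w)[v]=\int_0^1\mathsf D_sf_i\cdot dv_s$, and set
$$\Sigma_{ij}=\int_0^1\mathsf D_sf_i\cdot\mathsf D_sf_j\,ds,\qquad J=\det\Sigma\ge0 .$$

*Step 1: the determinant is rarely small.* Differentiating (3) removes one factor of $w_{t_l}$ and inserts $1_{s<t_l}$. Splitting into simplices gives $\Sigma_{ij}\in\mathcal I_{q_i+q_j}$. Thus $J\in\mathcal I_{2\sum q_i}$, where $2\sum q_i\le Q$.

By Wick's formula, the expectation of a functional (3) of weight at most $Q$ is an integer combination of numbers
$$\int_{0<t_1<\dots<t_k<1}\prod_l t_l^{b_l}\,dt=\prod_{l=1}^k\frac1{b_1+\dots+b_l+l}.$$
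The denominators are distinct integers at most $Q$. Hence $Q!\,\mathbb EJ$ is an integer. It is positive, since $J$ is continuous and positive somewhere. We conclude that
$$\mathbb EJ\ge1/Q!.$$

Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $P$ of degree at most $Q$ in a standard Gaussian vector satisfies
$$\mathbb P\big(|P|<\theta^Q\,\mathbb E|P|\big)\le C_0Q\theta,$$
with $C_0$ absolute. This extends to $J$ by piecewise linear approximation of $W$. Taking $\theta=1/(10C_0Q)$ shows that $G=\{J\ge Q^{-C_1Q}\}$ has probability at least $0.9$, for an absolute $C_1$.

*Step 2: the area formula.* Let $W^0,\dots,W^D$ be independent Brownian motions. For $z$ on the unit sphere $\mathbb S^D$, put $W^z=\sum_kz_kW^k$ and $\varphi(z)=f(W^z)$. The components of $\varphi$ are polynomials of degree at most $q$. By Bézout's theorem, each value has at most $2q^D$ preimages at which $\det d\varphi\ne0$. The area formula gives
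$$\int_{\mathbb S^D}1_U(\varphi(z))\,|\det d\varphi(z)|\,dz\le2q^D\,\mathrm{Leb}(U).$$

For fixed $z$, the path $W^z$ and its derivatives along an orthonormal tangent frame are independent Brownian motions. Given $W^z$, the columns of $d\varphi(z)$ are therefore independent $\mathcal N(0,\Sigma(W^z))$ vectors.

The absolute determinant of a standard Gaussian matrix is a product of $D$ independent chi variables, so its mean is at least $2^{-D}$. Also $|\mathbb S^D|\ge(2/\sqrt D)^D$. Taking expectations yields
$$\mathbb E\big[1_U(f)\sqrt J\big]\le2q^DD^{D/2}\,\mathrm{Leb}(U).$$
Restricting to $G$ proves the lemma. ∎

**Proof of Theorem 5.** Put $\ell=\log(1/\varepsilon)$.

*Lower bound.* Let $\Phi$ be a $B$-bit code of accuracy $\varepsilon$. Choose $K_0=K_0(d)$ so that $E_0=\{\|W\|\le K_0\}$ has probability at least $0.9$. In $L^2(E_0;\mathbb R^d)$, let $\Pi$ be the projection orthogonal to all functions of $\Phi$. Then $\|\Pi\mathcal Y(\mu,\cdot)\|\le\varepsilon$ for every $\mu\in\mathcal M$.

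We first show that the code nearly determines each $F_\lambda$. Fix a centred $\nu$ on $[-1,1]^d$, and set
$$M_0=10\sqrt d\,(1+K_0),\qquad \tau_0=\min\Big(\frac R{\sqrt d},\frac1{3M_0}\Big),\qquad k=\lceil\ell\rceil.$$
For $|\tau|\le\tau_0$ we have $\tau\nu\in\mathcal M$, and Lemma 1 gives
$$\Big\|\sum_{j\le k}\tau^j\,\Pi F_j(\nu,\cdot)\Big\|\le\varepsilon+M_03^{-k}\le C\varepsilon .$$
By Markov's inequality, $\|\Pi F_j(\nu,\cdot)\|\le C\varepsilon(k^2/\tau_0)^j$ for $j\le k$. Lemma 7 now gives, for $2\le n\le\ell$,
$$\|\Pi F_\lambda\|\le\varepsilon\,\ell^{Cn},\qquad|\lambda|\le n.\tag{7}$$

Take $n=\lfloor c_0\ell^{(d+1)/(2d+1)}\rfloor$, where $c_0>0$ is small. Put $D=D_d(n)$ and choose $f$ by Lemma 9. By (7) and Chebyshev's inequality, some function $g$ satisfies
$$\mathbb P\Big(E_0\cap\big\{\max_i|f_i-g_i(\Phi)|>\sqrt\varepsilon\big\}\Big)\le D\varepsilon\,\ell^{2Cn}.$$
This tends to zero, because $\log D$ and $n\log\ell$ are both $o(\ell)$.

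Thus, with probability at least $0.8$, the vector $f$ lies in a fixed union of $2^B$ cubes of side $2\sqrt\varepsilon$. Lemma 10, with $Q=2(n+1)D$, gives
$$0.7\le2^B\,Q^{CQ}\,(2\sqrt\varepsilon)^D,$$
and hence
$$B\log2\ge D\Big(\frac\ell2-Cn\log(nD)\Big).\tag{8}$$
By Theorem 4, $n\log(nD)=O(n^{(2d+1)/(d+1)})$. For small $c_0$, the bracket in (8) is therefore at least $\ell/4$. So $B\ge D$, and Theorem 4 gives $\log B\ge c\,\ell^{d/(2d+1)}$.

*Upper bound.* Take
$$n=\lceil\ell^{(d+1)/(2d+1)}\rceil,\qquad N=\lceil e^{8\ell/n}\rceil,\qquad h=1/N,\qquad\rho=\max(2R,\sqrt d).$$
The event that $\|w^i\|\le\ell$ for all $i$ fails with probability at most $CNe^{-\ell^2/(2d)}=o(\varepsilon^4)$. On failure, send a reserved word and output $0$. By Cauchy–Schwarz, this contributes $o(\varepsilon^2)$ to the squared error.

Otherwise, Lemmas 1 and 7 give
$$|F_\lambda(w^i)|\le n^{Cn}(C\ell)^{n+1}\le1/\varepsilon,\qquad|\lambda|\le n.$$
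Record every component of these vectors to precision $\varepsilon^2$. This takes $O(NP_2(n)\ell)$ bits. By (6), the logarithm of this number is $O(\ell^{d/(2d+1)})$.

The student iterates (2), using the series of Lemma 1 truncated at $j=n$, with the recorded coefficients. Here $M\le C\ell$, so $\sqrt hM\le h^{1/4}\le1/2$. Uniformly in the state and the teacher, each step has error at most
$$2h^{(n+2)/4}+\sqrt d\,P_2(n)\rho^n\varepsilon^2 .$$
Exact steps are $e^{R^2h}$-Lipschitz, so the final error is at most $e^{R^2}N$ times this quantity. That is at most $\varepsilon^{2-o(1)}$, which completes the proof. ∎

**Proof of Proposition 6.** Every signature coordinate of $(t,W^{(1)})$ is a component of the solution of an admissible linear equation. For the word $i_1\dots i_k$, take $A_a=\sum_{l:\,i_l=a}E_{l,l-1}$ in terms of matrix units, and start from the zeroth basis vector.

Consider the functionals (3) of $W^{(1)}$ with weight at most $n$. By the shuffle identity, each is a sum of at most $n!$ signature coordinates. The code therefore estimates it with $L^2$ error at most $n!\,\varepsilon$. Conversely, these functionals span the signature coordinates of degree at most $n$, since consecutive $dW^{(1)}$ integrations produce powers of increments.

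The proof of Lemma 9 applies unchanged to the free Lie algebra on two generators of degrees $1$ and $2$, truncated at degree $n$. Its dimension grows exponentially, by Witt's formula. Hence, for an absolute $c>0$ and large $n$, some $D=\lceil e^{cn}\rceil$ of these functionals have full rank at some path.

Take $n=\lfloor c_0\sqrt\ell\rfloor$. Then $D(n!)^2\varepsilon\to0$, so the argument leading to (8) applies. For small $c_0$ it gives $B\ge D$, as required. ∎
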